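# The Price of Learning Simple-Transition Models for Bounded Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much search a learned simple-transition model needs. In these models, the weights of $v$ Horn constraints define the cost of a state and also order a search that is cut off after $\tau$ steps. Suppose some weights make each training label the unique optimum and guarantee that the search finishes within $\tau_0$ steps on every true segment. We give a deterministic learner that fits the data with $\tau=(v+1)\tau_0$, in time polynomial in $\tau_0$ and the size of the grounded data. Our main result is that, when an unfinished search falls back on greedy selection by weight, this factor cannot be lowered to $v^{1-\epsilon}$ unless P=NP. With such a fallback, the original perceptron learner can require exponential $\tau$ even when $v=\tau_0=4$. Our reduction also shows that single-state minimization for weighted Horn constraints on $N$ variables is NP-hard to approximate within $N^{1-\epsilon}$.

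## 1 Introduction

We consider weight learning for the simple-transition models (STMs) of Fern [2005]. That work reduces sequential inference to single-state minimization (SSM), and solves SSM by trying to delete constraints, cheapest sets first, for at most $\tau$ steps. The weights are tuned by a perceptron that clips negative values. The hope is that the learned weights will be accurate under the bounded search, and convergence is left open.

The weights thus have two jobs. They must favor the correct state, and they must lead the search to it in time. We ask how large a search bound an efficient learner needs, given that some weights do both jobs with bound $\tau_0$. For a weight-greedy fallback, defined in Section 2, and assuming P≠NP, the worst-case answer lies between $v^{1-\epsilon}\tau_0$ and $(v+1)\tau_0$ for every $\epsilon>0$.

First, in Section 3, we give the learner that achieves the factor $v+1$. In Section 4, we introduce a family of training sets and use it to show that the clipped perceptron with bounded search need not converge. Section 5 contains the main construction, a gap reduction from 3SAT that does not use the PCP theorem. It also determines the approximation exponent of Horn SSM, for which the earlier NP-hardness factors we know of are $N^{o(1)}$. Section 6 derives the lower bound for learning, and Section 7 discusses related work.

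## 2 Problem Setup

An STM has relational Horn constraints $\phi_1,\ldots,\phi_v$ and parameters $\theta=(w,K)\ge 0$, where $w$ holds the constraint weights and $K$ is the transition cost. Labeling an observation sequence $O$ by a state sequence $S$ costs $\theta\cdot\Psi(O,S)$. The vector $\Psi$ lists the number of violated ground instances of each $\phi_i$, followed by the number of state changes.

For any segment of $O$, grounding, pruning and merging produce a set $\pi$ of Horn clauses over the state variables. Each clause $e$ has a *count vector* $c(e)\in\mathbb N^v$, recording how many instances of each $\phi_i$ were merged into it. Its weight is $w\cdot c(e)$. For $U\subseteq\pi$ we write $c(U)=\sum_{e\in U}c(e)$.

**Bounded Search.** The search examines at most $\tau$ deletion sets $U\subseteq\pi$ in order of non-decreasing weight. It stops when $\pi\setminus U$ is satisfiable. If this does not happen, a fallback chooses a satisfiable subset of $\pi$. In either case the segment receives the least model of the retained clauses, at a price equal to the deleted weight. The dynamic program SSM-DP then returns the sequence $\hat S$ given by a cheapest segmentation. Ties in the search and fallback are broken by any fixed, efficient rule that depends only on the clauses and their weights.

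Fern [2005] describes the fallback only as greedy hill-climbing. We call a fallback *weight-greedy* if, whenever the clauses of weight at least some threshold are jointly satisfiable, it retains all of them. Deleting the lightest clause until the rest are satisfiable has this property. So does inserting clauses from heaviest to lightest while skipping contradictions. Our lower bounds for learning assume a weight-greedy fallback. Our upper bound allows any polynomial-time fallback.

**The Learning Problem.** A *run* of a training example $\langle O,S\rangle$ is a maximal segment on which $S$ is constant. For a run $\rho$, let $U_\rho$ be the set of clauses violated by its state. The *rank* of $\rho$ is the number of deletion sets weighing no more than $U_\rho$.

If every run has rank at most $\tau$, then the search finishes on each run, at a price no greater than the cost of the true state. Since a price is never below the cost of the state returned, we then have

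$$\theta\cdot\Psi(O,\hat S)\le\theta\cdot\Psi(O,S).\tag{1}$$

We say that $\theta$ *$\tau$-certifies* a training set if every label is the unique minimum-cost sequence and every run has rank at most $\tau$. We say that $\theta$ *$\tau$-fits* the set if inference with bound $\tau$ returns every label. By (1), certifying implies fitting. The learner is promised that some parameters $\tau_0$-certify the data, and it must find parameters that $\tau$-fit it.

## 3 Learning with a Larger Search Bound

Each deletion set gives a linear inequality, saying that it should be heavier than $U_\rho$. The promised parameters break at most $\tau_0$ of these per run, but we do not know which. Our learner keeps a small cache of suspects for each run.

**Theorem 1.** *Given $\tau_0$ and a training set that some parameters $\tau_0$-certify, a deterministic algorithm finds parameters that $\tau$-fit it for $\tau=(v+1)\tau_0$, with every run of rank at most $\tau$. Its time is polynomial in $\tau_0$ and the size of the grounded training set.*

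**Proof:** Let $d=v+1$. We use two kinds of strict inequalities on $\theta\ge0$:

- *rank inequalities* $w\cdot(c(U)-c(U_\rho))>0$, one for each run $\rho$ and deletion set $U$, including $U=U_\rho$;
- *label inequalities* $\theta\cdot(\Psi(O,S')-\Psi(O,S))>0$, one for each example and each $S'\ne S$.

The promised parameters $\theta^*$ satisfy all label inequalities. Call a rank inequality *bad* if $\theta^*$ breaks it. Each run has at most $\tau_0$ bad inequalities. We give each run a cache, initially empty, that holds at most $\tau$ of its rank inequalities.

We test a candidate $\theta\ge0$ as follows. For each run, list the $\tau+1$ lightest deletion sets (or all of them, if there are fewer) by best-first search. If the rank exceeds $\tau$, all listed sets give broken inequalities, and we return one that is not cached. If all ranks are at most $\tau$, run inference on every example. By (1), a wrong output gives a broken label inequality, which we return. If no output is wrong, we halt with $\theta$.

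A *round* runs the ellipsoid method [Grötschel *et al.*, 1988] with this test and the cuts $\theta_i\ge0$, holding the caches fixed. Let $H\ge1$ bound the integer coefficients of our inequalities in absolute value. By Cramer's rule and scaling, any feasible subsystem has a cube of solutions of side $1/(dH)$ within distance $3d(dH)^d$ of the origin. So after polynomially many steps, we have either halted or collected an infeasible system of uncached inequalities.

Reduce this system to a minimal infeasible one by linear programming. Helly's theorem, applied in the simplex $\{\theta\ge0:\sum_i\theta_i=1\}$, shows that it has at most $d$ members. At least one is bad. Insert its rank inequalities into their caches one at a time, emptying a cache whenever it reaches $\tau+1$ entries. Then start a new round.

Suppose there are $n_0$ runs and $M$ rounds end without halting. These rounds make at most $dM$ insertions, so caches are emptied at most $dM/(\tau+1)$ times. At least $M$ insertions are bad, and a cache receives at most $\tau_0$ bad entries between emptyings. Hence

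$$M\le\tau_0\Big(\frac{dM}{\tau+1}+n_0\Big)=\frac{\tau}{\tau+1}M+\tau_0n_0,$$

which gives $M\le(\tau+1)\tau_0n_0$. □

## 4 Training Sets that Delay the Search

Our examples have a single frame and one state predicate, $\mathrm{On}$. We identify a state with the set of objects that are on. There are $v-2$ *link* constraints, a *source* constraint and a *sink* constraint:

$$E_i(x,y,k)\wedge \mathrm{On}(x)\to \mathrm{On}(y)\qquad(1\le i\le v-2),$$
$$\mathrm{Source}(x,k)\to \mathrm{On}(x),\qquad \mathrm{Sink}(x,k)\wedge \mathrm{On}(x)\to\mathbf{false}.$$

Here $E_i$, Source and Sink are binary-valued observation tests. We call the clause $\mathrm{On}(x)\to\mathrm{On}(y)$ an *edge*. We can give an edge any count vector $c\in\mathbb N^{v-2}$ by making $E_i(x,y,k)$ true for exactly $c_i$ objects $k$. Spare objects are added as needed for this purpose. Inner products of such vectors with $w$ use only the link weights.

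Given nonzero vectors $z,c_1,\ldots,c_\ell\in\mathbb N^{v-2}$, we define a training set $\mathcal T(z;c_1,\ldots,c_\ell)$ of three examples. In each, *src* is the only source, and the sinks are *snk* and the spare objects. Every source or sink clause has count $4\|z\|_1$.

The *main example* has label $\{src\}$ and the following edges.

| Edge | Count vector |
|---|---|
| $e_0$: $src\to mid$ | $3z$ |
| $mid\to b_1$ and $mid\to b_2$ | $2z$ each |
| $b_1\to snk$ and $b_2\to snk$ | $4z$ each |
| *idle edges* $p_j\to snk$, for $1\le j\le\ell$ | $c_j$ |

The two *calibration examples* share the same objects and have only the edges $src\to mid\to snk$. One has counts $z,2z$ and label $\{src\}$. The other has counts $2z,z$ and label $\{src,mid\}$. Each of the three labels violates exactly one clause.

**Lemma 1.** *Let $w\ge0$ and $u=w\cdot z$.*

*(a) Assume a weight-greedy fallback. If $u=0$, or if at least $\tau$ sets of idle edges weigh less than $3u$, then $w$ does not $\tau$-fit $\mathcal T$.*

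*(b) Suppose $u>0$, every idle edge weighs at least $\mu>0$, and every source and sink clause weighs at least $4u$. Then each label is cheaper than every other state by at least $\min(u,\mu)$, and the calibration examples have rank 2.*

**Proof:** (a) If $u=0$, the calibration examples have identical weighted clauses. They receive the same output, so one is mislabeled.

Otherwise consider the main example. A deletion set containing $e_0$ weighs at least $3u$, so it is not among the first $\tau$ sets. A successful search therefore retains $e_0$. The fallback also retains $e_0$, since $\{src,mid\}$ satisfies all clauses of weight at least $3u$. Thus the output satisfies $e_0$, which the label violates.

(b) The main label costs $3u$. A state violating a source or sink clause costs at least $4u$, so consider states that violate neither. If $mid$ is on, each of the two paths from $mid$ to $snk$ has a violated edge, for a total of at least $4u$. If $mid$ is off, then $e_0$ is violated, and any $b_j$ or $p_j$ that is on violates a further edge. In a calibration example the label costs $u$ and every other state costs at least $2u$. Only the empty set and the violated edge weigh at most $u$. □

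**The Clipped Perceptron.** The learner of Fern [2005] starts from $\theta=0$ and cycles through the data. After a wrong output it sets $\theta\leftarrow[\theta+\Psi(O,\hat S)-\Psi(O,S)]^+$, where $[\cdot]^+$ replaces negative entries by zero.

**Theorem 2.** *For every $h\ge1$ there is a training set with four constraints and $O(h)$ objects that the all-ones weights 4-certify. With exact SSM, the clipped perceptron converges on it after $O(h^2)$ updates. With a weight-greedy fallback and any $\tau\le2^h$, it makes a mistake in every pass.*

**Proof:** Take $z=(h,0)$ and $h$ idle edges with count vector $(1,3h)$. Under the all-ones weights, Lemma 1(b) gives margin $h$. In the main example, the sets of weight at most $3h$ are the empty set, $\{e_0\}$, and the two single edges leaving $mid$. So its rank is 4.

With exact SSM, the usual argument [Collins, 2002] applies, because clipping neither lowers $\sum_iw_i$ nor raises $\|w\|$. Each update raises $\sum_iw_i$ by at least $h$ and raises $\|w\|^2$ by $O(h^4)$. There are thus $O(h^2)$ updates.

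With bounded search, $\mathrm{On}(p_j)$ heads no clause and so is false in every output. It is also false in the label. The second link constraint is therefore never violated, and $w_2$ stays zero. If $w_1=0$ then $u=0$. Otherwise all $2^h$ sets of idle edges weigh at most $hw_1<3u$. By Lemma 1(a), no weights visited by the algorithm fit the data, so no pass is free of mistakes. □

On these data, Theorem 1 succeeds with $\tau=20$ for every $h$. We now turn to showing that its factor is nearly the best possible.

## 5 Small Balanced Sets

A *pair system* is a finite set $\Omega$ with a list of pairs $(A,B)$ of subsets. A set $X\subseteq\Omega$ is *balanced* if, for each pair, it meets $A$ exactly when it meets $B$. It is *exact* if $|X\cap A|=|X\cap B|$ for each pair. Exact sets are balanced.

**Theorem 3.** *For every fixed $0<\delta<1/2$, it is NP-hard to distinguish the following cases for a pair system with $N=|\Omega|$.*

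- *Yes: some nonempty exact set has at most $N^\delta$ elements.*
- *No: every nonempty balanced set has at least $N^{1-\delta}$ elements.*

We reduce from a 3CNF formula $F$ on $n$ variables, where $n$ is large. The idea is that a balanced set must trace an actual list of partial assignments for as long as that list is short. If $F$ is unsatisfiable, the list must become long. We detect this with a small family of tests and then amplify the resulting gap.

Fix a constant $m$, to be chosen later. Let $h$ and $q$ be the least powers of two with $h\ge n^m$ and $q\ge nmh$, and put $R=h^m$.

**Programs.** A *program* $g$ is a deterministic automaton that reads an assignment one bit at a time. Its transitions may depend on the position. We write $g(y)$ for its state after a prefix $y$, and we identify $y$ with the polynomial $\sum_jy_jY^{j-1}$. We use three kinds of programs.

- A *clause program*, one per clause of $F$, records whether the prefix already satisfies that clause.
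- A *fingerprint* computes $y(\alpha)$. There is one for each $\alpha\in\mathbb F_P$, where $P$ is the least power of two above $n^2R^2$. Distinct prefixes of equal length agree on fewer than $n$ fingerprints.
- A *probe* $g_\xi$, one for each $\xi\in\mathbb F_q$, computes the $m$ values $(y^{h^j}\bmod E)(\xi)$ for $0\le j<m$. Here $E$ is an irreducible polynomial of degree $n$ over $\mathbb F_q$, found in deterministic polynomial time [Shoup, 1990].

Since $h$ is a power of two, a probe is additive in $y$. It can therefore keep a running sum and needs only $q^m$ states. The probes are the expander of Guruswami *et al.* [2009]. The next lemma is a weak form of their theorem, and we include their argument.

**Lemma 2.** *If $D$ consists of at least $R$ prefixes of equal length, then $\{g_\xi(y):\xi\in\mathbb F_q,\ y\in D\}$ has at least $R$ elements.*

**Proof:** Otherwise some nonzero polynomial $Q$ over $\mathbb F_q$ in $m$ variables, of degree below $h$ in each, vanishes on this set. For $y\in D$, substitute the polynomials $y^{h^j}\bmod E$ into $Q$. The result has degree below $nmh\le q$ and vanishes on $\mathbb F_q$, so it is zero. Thus, in the field $\mathbb F_q[Y]/(E)$, every $y\in D$ is a root of $Q(Z,Z^h,\ldots,Z^{h^{m-1}})$. This polynomial is nonzero and has degree below $R$, a contradiction. □

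**The Gadget.** For each level $1\le i\le n$, fingerprint $f$, and program $g$ of any kind, create a table $T_i(f,g)$. Its *cells* are triples $(a,a',\beta)$, giving states of $f$ and $g$ before bit $i$ and a value for that bit. The cell *starts* at $(a,a')$ and *ends* at the two states reached by reading $\beta$. At level 1 we keep only cells that start at the initial states. At level $n$, if $g$ is a clause program, we keep only cells that end with its clause satisfied.

The elements of the gadget are the cells of these disjoint tables, a *root*, and an *output* $(i,g,b)$ for each level $i$, probe $g$ and state $b$ of $g$. There are $nq^{m+1}$ outputs. The pairs are as follows.

1. *Root.* Pair $\{root\}$ with each table.
2. *Agreement.* Take two occurrences of the same program, in either position, in tables of the same level. For each state $a$ and bit $\beta$, pair the cells that show $a$ and $\beta$ at the first occurrence with those that do so at the second.
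3. *Continuation.* For $i<n$ and each $(b,b')$, pair the cells of $T_i(f,g)$ ending at $(b,b')$ with the cells of $T_{i+1}(f,g)$ starting there.
4. *Output.* For each fingerprint $f$, pair $\{(i,g,b)\}$ with the cells of $T_i(f,g)$ in which $g$ ends at $b$.

For fixed $m$, the gadget is built in polynomial time.

**Lemma 3.** *Every nonempty balanced set contains the root. If $F$ is satisfiable, some exact set contains the root and exactly $nq$ outputs. If $F$ is unsatisfiable, every balanced set containing the root contains at least $R$ outputs.*

**Proof:** In a balanced set, an output forces a cell and a cell forces the root. Given a satisfying assignment, take the root, the cell that the assignment visits in each table, and the output it reaches for each level and probe. This set is exact.

Now let $F$ be unsatisfiable, and let $X$ be balanced and contain the root. We construct nonempty sets $D_i\subseteq\{0,1\}^i$, where $D_0$ holds the empty prefix. Call a fingerprint *$i$-good* if it is injective on each of $D_0,\ldots,D_{i-1}$. We maintain that, for every $i$-good $f$ and every program $g$,

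$$X\cap T_i(f,g)=\{(f(y),g(y),\beta):y\beta\in D_i\}.\tag{2}$$

Suppose $D_0,\ldots,D_{i-1}$ have been constructed and each has fewer than $R$ members. At most $n\cdot R^2\cdot n<P$ fingerprints fail to be $i$-good, so an $i$-good one exists.

Let $f$ be $i$-good and let $g$ be any program. The cells of $X\cap T_i(f,g)$ start at exactly the pairs $(f(y),g(y))$ with $y\in D_{i-1}$. For $i=1$ this follows from the root pairs. For $i>1$ it follows from continuation and from (2) at level $i-1$, since $f$ is also $(i-1)$-good.

Because $f$ is injective on $D_{i-1}$, each of these cells determines its prefix $y$. So there is a unique nonempty set $D(f,g)\subseteq D_{i-1}\times\{0,1\}$ that describes $X\cap T_i(f,g)$ as in (2). We claim that it depends on neither $f$ nor $g$.

- Agreement for $f$ between $T_i(f,g)$ and $T_i(f,g')$, together with injectivity of $f$, gives $D(f,g)=D(f,g')$.
- If $f'$ is also $i$-good, agreement for $f'$ between $T_i(f,f')$ and $T_i(f',g)$, together with injectivity of $f'$, gives $D(f,f')=D(f',g)$.

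We let $D_i$ be this common set, which establishes (2) at level $i$.

If the construction reached $D_n$, then (2) and the restriction on level-$n$ cells would make every member of $D_n$ satisfy every clause. So it stops at some $i<n$ with $|D_i|\ge R$. Apply (2) with an $i$-good $f$ and each probe $g$. The output pairs put $(i,g,g(y))$ in $X$ for all $y\in D_i$. By Lemma 2 these are at least $R$ outputs. □

**Amplification.** The gadget has many more cells than outputs. We make this overhead negligible by branching only at the outputs.

**Proof of Theorem 3:** Choose a constant integer $r$, depending on $m$, such that the gadget has at most $n^r$ elements. Form a tree with $r$ layers of copies of the gadget. Each output of a copy above the last layer is identified with the root of a new copy. Since $q=\Theta(n^{m+1})$, the number of elements satisfies

$$n^{m^2r}\le N\le n^r(nq^{m+1})^r=O\big(n^{((m+1)^2+2)r}\big).$$

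If $F$ is satisfiable, use the exact set of Lemma 3 in the top copy, and recursively in each copy whose root is selected. Select nothing in the other copies. The result is exact and has at most $n^r(nq)^r=O(n^{(m+3)r})$ elements.

If $F$ is unsatisfiable, let $X$ be nonempty and balanced. Applying Lemma 3 upward shows that $X$ contains the top root. Applying it downward shows that $X$ contains at least $R^r\ge n^{m^2r}$ outputs in the last layer.

It remains to choose $m$ with $(m+3)/m^2<\delta$ and $m^2/((m+1)^2+2)>1-\delta$. □

**Horn SSM.** The theorem has a consequence that holds for every solver.

**Corollary 1.** *Fix $0<\delta<1/2$. For Horn clauses of unrestricted length over $N$ state variables, with weights in $\{1,N\}$, it is NP-hard to distinguish SSM value at most $N^\delta$ from SSM value at least $N^{1-\delta}$.*

**Proof:** Use a variable $s_\omega$, meaning $\omega\notin X$, for each $\omega\in\Omega$. Give each unit clause $s_\omega$ weight 1. For each pair $(A,B)$, include $\bigwedge_{a\in A}s_a\to s_b$ for all $b\in B$, and likewise with $A$ and $B$ exchanged. Also include $\bigwedge_\omega s_\omega\to\mathbf{false}$. Give these clauses weight $N$. A state costs $|X|$ if $X$ is nonempty and balanced, and at least $N$ otherwise. □

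So Horn SSM is NP-hard to approximate within $N^{1-\epsilon}$ for every $\epsilon>0$. The exponent is optimal. A minimal unsatisfiable Horn set has at most $N+1$ clauses, so the local-ratio method [Bar-Yehuda and Even, 1985] achieves the factor $N+1$.

## 6 Hardness of Learning for Bounded Search

We now encode a balanced set in the weights of an STM. The parameter $t$ below shows that the gap persists from small search bounds up to exponential ones.

**Theorem 4.** *Assume a weight-greedy fallback. Fix $0<\epsilon<1/2$ and an efficiently computable integer function $t=t(v)$ with $0\le t\le v$. It is NP-hard to distinguish the following cases for a training set with $v$ relational Horn constraints.*

- *Yes: some weights $\tau_0$-certify it, with $\tau_0\le2^tv^\epsilon$.*
- *No: no non-negative weights $\tau$-fit it, for any $\tau\le2^tv^{1-\epsilon}$.*

*This holds with three single-frame examples, at most three variables per constraint, and labels that each violate one merged clause. In both cases the all-ones weights make every label the unique optimum.*

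**Proof:** Take a pair system from Theorem 3 with $\delta=\epsilon/2$ and $N$ large. We use $2N$ link constraints, so $v=2N+2$. Name their weights $x_\omega$ for $\omega\in\Omega$ and $\lambda_1,\ldots,\lambda_N$. Write $x(A)=\sum_{\omega\in A}x_\omega$, and set

$$\lambda_0=x(\Omega),\qquad L=\lceil N^{1-\delta}\rceil,\qquad\Delta=2(t+1)(N+1).$$

Consider the following linear forms in the link weights.

- The *hard forms* are $\lambda_{j-1}-\Delta\lambda_j$ for $1\le j\le N$, and $\lambda_N\pm(x(A)-x(B))$ for each pair.
- The *soft forms* are $\lambda_N-x_\omega$ for $\omega\in\Omega$.

Build $\mathcal T$ with $z=(\Delta,\ldots,\Delta)$. A form with coefficient vector $a$ is represented by idle edges with count vector $3z+a$, which is at least $2z$ in every entry. We use $L$ edges for each hard form and one for each soft form. We also add $t$ *small* idle edges, each consisting of one instance of the link constraint with weight $\lambda_N$.

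All counts are polynomial, so the construction takes polynomial time. Lemma 1(b) gives the claim about the all-ones weights.

*The yes case.* Let $X$ be nonempty and exact, with $|X|\le N^\delta$. Set $x_\omega=(\Delta+1)^N$ on $X$ and $x_\omega=0$ elsewhere. Set $\lambda_j=(\Delta+1)^{N-j}$ for $j\ge1$. Make the source and sink weights large enough for Lemma 1(b), so that every label is the unique optimum.

All hard forms are now positive, as are the soft forms with $\omega\notin X$. Their edges therefore weigh more than $3u$. Every clause other than a small edge weighs at least $2u$, so a set of weight at most $3u$ contains at most one such clause. That clause must be $e_0$, an edge leaving $mid$, or a soft edge with $\omega\in X$. The rank of the main example is thus at most $2^t(4+|X|)\le2^tv^\epsilon$.

*The no case.* Suppose that $w\ge0$ $\tau$-fits the data, where $\tau\le2^tv^{1-\epsilon}\le2^tL$. By Lemma 1(a), $u>0$.

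Call a form *deficient* if its value is below $-t\lambda_N$. An edge of a deficient form, together with any of the $2^t$ sets of small edges, weighs less than $3u$. By Lemma 1(a), fewer than $L$ edges belong to deficient forms. So no hard form is deficient, and the set $J$ of elements with deficient soft forms has $|J|\le L-1<N^{1-\delta}$.

The first group of hard forms gives $\lambda_j\le(\lambda_{j-1}+t\lambda_N)/\Delta$. Iterating,

$$\lambda_N\le\frac{\lambda_0}{\Delta^N}+\frac{t\lambda_N}{\Delta-1},\qquad\text{so}\qquad\lambda_N\le\frac{2\lambda_0}{\Delta^N}.$$

If $\lambda_0=0$, these inequalities make every link weight zero, contradicting $u>0$. We may therefore rescale so that $\lambda_0=1$. Then $\eta=(t+1)\lambda_N$ satisfies $\eta\le(N+1)^{-N}<1/(N+1)!$. The remaining non-deficient forms show that $(x,\eta)$ lies in the polyhedron

$$x\ge0,\quad\eta\ge0,\quad x(\Omega)=1,$$
$$|x(A)-x(B)|\le\eta\ \text{ for all pairs},\qquad x_\omega\le\eta\ \text{ for }\omega\notin J.$$

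Minimize $\eta$ over this polyhedron. The minimum is attained at a vertex. There are $N+1$ variables, all coefficients lie in $\{0,\pm1\}$, and the right-hand sides are integers. By Cramer's rule the minimum is either zero or at least $1/(N+1)!$, so it is zero.

A minimizer has $x(A)=x(B)$ for every pair and vanishes outside $J$. Its support is a nonempty balanced set with fewer than $N^{1-\delta}$ elements, a contradiction. □

**Corollary 2.** *Assume a weight-greedy fallback. Unless P=NP, the factor $v+1$ in Theorem 1 cannot be replaced by $v^{1-\epsilon}$ for any fixed $0<\epsilon<1$, even if the learner is only required to fit the data.*

**Proof:** Apply Theorem 4 with $\epsilon/2$ and $t=0$. Run the supposed learner with $\tau_0=\lfloor v^{\epsilon/2}\rfloor$ for its allotted time, and test its output by bounded-search inference. The test takes polynomial time and succeeds exactly in the yes case. □

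Theorems 2 and 4 concern weights learned for this particular search. Their SSM instances are minimum-cut problems, which a different solver could handle easily. The difficulty comes entirely from using the weights to order the search.

## 7 Related Work

The model, the bounded search and the clipped perceptron are due to Fern [2005]. Sign constraints alone are known not to harm the perceptron [Amit *et al.*, 1989; Magri, 2015]. Kulesza and Pereira [2007] showed that approximate inference can prevent convergence, and Huang *et al.* [2012] bounded the number of updates when each one corrects a true violation. Theorem 2 shows how severe the failure can be here: the perceptron needs an exponential search bound on data for which a constant one suffices.

Closest to our question is the work of Xu *et al.* [2009] on learning linear rankings for beam search. They prove hardness of learning at a given beam width, and convergence when the beam is widened by a factor that depends on margins. Our factor depends only on the number of weights, and we show that its exponent is optimal. Our learner combines the standard use of Helly's theorem for discarding inequalities (see Amaldi and Kann [1998]) with the flush-when-full rule from paging [Karlin *et al.*, 1988].

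Theorem 3 is related to finding sparse solutions of linear systems and minimizing the number of violated inequalities [Arora *et al.*, 1997; Amaldi and Kann, 1998]. It is also related to minimum Horn deletion [Khanna *et al.*, 2001] and minimum monotone satisfying assignment [Dinur and Safra, 2004]. The hardness factors in these works, for real variables and for Horn or monotone constraints, are $N^{o(1)}$.

Direct gap constructions have precedents. Umans [1999] used dispersers to obtain polynomial gaps for a more general variant of the monotone problem, and Marx [2013] used hash families to prove parameterized inapproximability for monotone circuits. We also recall a 2026 announcement by OpenAI of polynomial hardness factors for codes and lattices, based on tables of polynomial evaluations. Nothing here relies on it. The step specific to our reduction is Lemma 3, in which fingerprints of prefixes allow Horn conditions alone to recover a list of assignments.
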